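\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\title{Local near-optimality of exponential weights without Bernstein's condition: bounded losses and sparse count prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast rates for exponential weights are usually proved under Bernstein's condition, which can fail in non-convex problems such as least-squares prediction of counts with an exponential link. We prove an optimality theorem that needs no such condition. Take any bounded loss, any distribution $P$, and any class of at most $e^k$ predictors, with $\log n\le k\le n$. The expected excess risk of the Gibbs posterior with uniform prior and inverse temperature at least $n$, including empirical risk minimization, is $O(k/n+\log(en/k)\cL)$. Here $\cL$ is the minimax excess risk over perturbations of $P$ within $\chi^2$-divergence $7k/n$, for estimators that take values in the class, know $P$, and have $(1-\eta)n$ observations, with $\eta>0$ fixed. The logarithm cannot in general be replaced by $o(\log n/\log\log n)$. The upper bound also holds for sparse count prediction when the covariates and linear predictors are bounded and the counts are conditionally sub-exponential with variance bounded below. We give a PAC-Bayesian version for arbitrary priors. For counts, it extends to the posterior mean at inverse temperature of order $n$, whereas the mean can be inconsistent at inverse temperature $\sqrt n$.
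\end{abstract}

\section{Introduction}

A count response $Y$ is commonly predicted from covariates $X\in\mathbb R^d$ by $\exp(X^\top\theta)$, with $\theta$ sparse when $d$ exceeds the sample size $n$. For correctly specified models, minimax rates are known for penalized likelihood methods \cite{AG,ZA}, and finite-sample bounds for Poisson maximum likelihood under Gaussian design were recently obtained in \cite{LR}.

Mai \cite{Mai} dispenses with the likelihood and applies exponential weights to the risk $\E(Y-\exp(X^\top\theta))^2$. If the best predictor is $s$-sparse, the Gibbs posterior has excess risk of order $s\log(n\sqrt d/s)/n$ under Bernstein's condition. Without it, the bound has $\sqrt n$ in place of $n$. This pair of results is typical of PAC-Bayesian theory \cite{Cat,Alq}. For this risk, however, Bernstein's condition is a real restriction on the unknown distribution, because the risk is not convex and may have several minimizers. When the fast bound is unavailable, the theory does not say whether another estimator of $\theta$ would do much better.

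We show that no estimator with values in the same class does much better, even locally. For a bounded loss, a class of at most $e^k$ predictors with $\log n\le k\le n$, and every distribution $P$, Theorem \ref{thm_local} gives
\[
\text{expected excess risk at }P\ \lesssim\ \frac kn+\log\frac{en}{k}\times\big(\text{local minimax risk around }P\big).
\]
The neighborhood has $\chi^2$-radius $7k/n$. The competing estimator knows $P$ and has any fixed fraction less than one, say $99\%$, of the sample size. No convexity, curvature or uniqueness of the minimizer is assumed. The logarithm is necessary up to a factor $\log\log n$ (Theorem \ref{thm_log}). The upper bound extends to sub-exponential, non-degenerate counts with bounded linear predictors.

For arbitrary priors, we obtain the usual fast-rate oracle inequality with Bernstein's condition replaced by an additive minimax term (Theorem \ref{thm_oracle}). We also treat the posterior mean, which is the estimator used in practice in \cite{Mai}. Its guarantees there are deduced from Jensen's inequality, which does not apply to this loss. We show that the mean can be inconsistent at the temperature used for the slow rate, and that it satisfies our oracle inequality when the inverse temperature is of order $n$.

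Several lines of earlier work are close. Localized empirical processes give distribution-dependent bounds for empirical risk minimization (ERM) \cite{BM,Kol}, and \cite{BM,LM} contain lower bounds for that particular estimator. Lower bounds over all estimators are known for worst-case distributions, under non-convexity \cite{LBW} or under margin conditions \cite{MN}. Local asymptotic minimax theory covers smooth stochastic optimization \cite{DR}, and least squares on a convex set is admissible up to a constant in the Gaussian sequence model \cite{Cha}. The closest result in form is that of Carmon, Livni and Yehudayoff \cite{CLY}. For convex Lipschitz losses, they show that ERM needs only $\widetilde O(d/\epsilon)$ observations beyond the order required by the best algorithm, answering a question of Feldman \cite{Fel}. Theorem \ref{thm_local} shows that, up to logarithms, this holds without convexity and around each distribution separately. We are not aware of an earlier result of this generality.

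The proof uses mutual information to measure overfitting, as in \cite{RZ,XR}, and the law of a single observation given the output, as in \cite{BZV}. The new step is to run a competing estimator on synthetic data drawn from a slightly amplified version of that law. This removes a fixed fraction of the mutual information, and it reduces the overfitting by little more than the competitor's risk. We then repeat the step.

Section \ref{sc_problem} states the problem and Section \ref{sc_theory} the results. Section \ref{sc_concl} concludes, and Appendix \ref{sc_proofs} contains the proofs.

\section{Problem and method}\label{sc_problem}

\subsection{Problem statement}

Let $S=(Z_1,\dots,Z_n)$, $n\ge2$, be an i.i.d. sample from $P$, with empirical measure $P_n$. Let $\ell_\theta(z)$, $\theta\in\Theta$, be a jointly measurable loss. All spaces are standard Borel. Put $R(\theta)=P\ell_\theta$ and $r_n(\theta)=P_n\ell_\theta$. We suppose that $R$ has a minimizer $\theta^*$ in $\Theta$, not necessarily unique, and write
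\[
D_\theta=\ell_\theta-\ell_{\theta^*},\qquad \cE(\theta)=PD_\theta=R(\theta)-R(\theta^*).
\]

In count prediction, $Z=(X,Y)\in\mathcal X\times\mathbb N$ with $\mathcal X\subset[-1,1]^d$, and
\begin{equation}\label{eq_loss}
\ell_\theta(Z)=(Y-\mu_\theta(X))^2,\qquad \mu_\theta(x)=\exp(x^\top\theta).
\end{equation}
For $b,C_1\ge1$ and $1\le s\le d$, define
\[
\Theta_0=\Big\{\theta:\|\theta\|_1\le C_1,\ \sup_{x\in\mathcal X}|x^\top\theta|\le b\Big\},\qquad
\Theta_s=\{\theta\in\Theta_0:\|\theta\|_0\le s\},
\]
and $k_s=s\log(9C_1nd/s)$.

We now define the benchmarks. Fix $\eta\in(0,1/2]$, and put $m=\lfloor(1-\eta)n\rfloor$ and $\alpha=\eta/20$. Let
\[
\cQ=\Big\{Q\ll P:\Big|\frac{dQ}{dP}-1\Big|\le\eta\Big\},\qquad
\chi^2(Q)=P\Big(\frac{dQ}{dP}-1\Big)^2 .
\]
A \emph{competitor} $\tilde\theta$ is a possibly randomized estimator, based on $m$ observations, with values in $\Theta$. It may depend on $P$. Writing $R_Q(\theta)=Q\ell_\theta$, its excess risk under $Q$ is
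\[
\cR(\tilde\theta,Q)=\E_{Q^{\otimes m}}R_Q(\tilde\theta)-\inf_{\Theta}R_Q .
\]
The local minimax risk and its penalized version are
\begin{align*}
\cL(\delta)&=\inf_{\tilde\theta}\ \sup_{Q\in\cQ:\ \chi^2(Q)\le\delta}\cR(\tilde\theta,Q),\\
\cM(\gamma)&=\inf_{\tilde\theta}\ \sup_{Q\in\cQ}\big\{\cR(\tilde\theta,Q)-\gamma\chi^2(Q)\big\}.
\end{align*}
Both are nonnegative, and both are lower bounds on the worst-case risk over $\cQ$ of every competitor. The form of $\cM$ resembles the decision-estimation coefficient of \cite{FKQR}.

\subsection{Exponential weights}

For a prior $\pi$ on $\Theta$ and an inverse temperature $\lambda$, the Gibbs posterior is
\[
\hat\rho_\lambda(d\theta)\propto\exp[-\lambda r_n(\theta)]\,\pi(d\theta).
\]
When $\Theta$ is finite and $\pi$ is uniform, $\lambda=\infty$ stands for ERM with any rule for ties. In count prediction the mean estimator is $\hat\theta=\int\theta\,\hat\rho_\lambda(d\theta)$. Following \cite{DT,Mai}, we also consider the scaled Student prior
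\begin{equation}\label{eq_prior}
\pi(\theta)\propto\mathbf 1_{\Theta_0}(\theta)\prod_{j=1}^d(\varsigma^2+\theta_j^2)^{-2},\qquad \varsigma=\frac1{nd}.
\end{equation}
We write $\cK$ for the Kullback--Leibler divergence.

\section{Theoretical results}\label{sc_theory}

\subsection{Assumptions}

The two assumptions below are alternatives.

\begin{assume}[bounded loss]\label{as_bounded}
$|\ell_\theta(z)|\le b$ for all $\theta\in\Theta$ and all $z$.
\end{assume}

\begin{assume}[count response]\label{as_count}
The loss is \eqref{eq_loss}, $\Theta\subset\Theta_0$, and almost surely
\[
\E[e^{Y/b}\mid X]\le2,\qquad \Var(Y\mid X)\ge1/b .
\]
\end{assume}

Assumption \ref{as_count} allows any distribution of $X$ on $\mathcal X$, and $\E[Y\mid X]$ need not be log-linear. It covers Poisson, negative binomial and zero-inflated responses whose parameters are arbitrary functions of $X$ with values in a compact non-degenerate range.

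Throughout, $C,c>0$ denote constants that depend only on $b$ and $\eta$ and may change from line to line.

\subsection{Local near-optimality}

\begin{theorem}\label{thm_local}
Suppose that Assumption \ref{as_bounded} or \ref{as_count} holds, and that $|\Theta|\le e^k$ with $\log n\le k\le n$. Put
\[
\Delta=\frac kn+\log\Big(\frac{en}k\Big)\,\cL\Big(\frac{7k}n\Big).
\]
Then
\begin{equation}\label{eq_offset}
\E\max_{\theta\in\Theta}\big\{(1+\alpha)(P-P_n)D_\theta-\cE(\theta)\big\}\le C\Delta .
\end{equation}
Moreover, for the uniform prior and every $\lambda\in[n,\infty]$,
\begin{equation}\label{eq_local}
\E\,\E_{\theta\sim\hat\rho_\lambda}\cE(\theta)\le C\Delta .
\end{equation}
\end{theorem}

Thus every $P$ falls into one of two cases. Either exponential weights attain the fast rate $k/n$, or every competitor incurs their excess risk, up to a logarithm, at some distribution within $\chi^2$-divergence $7k/n$ of $P$.

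The left side of \eqref{eq_offset} is a localized complexity, in an offset form similar to that of \cite{LRS}. Such quantities are the standard upper bounds for ERM. Inequality \eqref{eq_offset} is a converse: above the level $k/n$, this one is also a lower bound for all competitors, up to the logarithm.

\begin{rmk}
For bounded convex $1$-Lipschitz losses on the Euclidean unit ball of $\mathbb R^d$, stochastic gradient descent has excess risk $O(m^{-1/2})$ under every distribution. Applying \eqref{eq_offset} to a $1/n$-net gives expected excess risk $O(d\log n/n+\log n/\sqrt n)$ for every ERM. This is the Euclidean bound of \cite{CLY}, up to logarithms. The examples in \cite{Fel}, where ERM fails with $d$ of order $n$, show that the term $k/n$ cannot be omitted.
\end{rmk}

\begin{cor}\label{cor_sparse}
Let $\Theta=\Theta_s$ with $k_s\le n$. There is a finite subset of $\Theta_s$, not depending on $P$, such that for the uniform prior on it, every $\lambda\in[n,\infty]$ and every $P$ satisfying Assumption \ref{as_count},
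\[
\E\,\E_{\theta\sim\hat\rho_\lambda}R(\theta)-\min_{\Theta_s}R
\le C\Big\{\frac{k_s}n+\log\Big(\frac{en}{k_s}\Big)\cL\Big(\frac{7k_s}n\Big)\Big\}.
\]
Here $\cL$ is the local minimax risk for the class $\Theta_s$.
\end{cor}

\subsection{An oracle inequality for arbitrary priors}

Put
\[
\mathcal A_\lambda=\inf_\rho\Big\{\E_{\theta\sim\rho}\cE(\theta)+\frac{\cK(\rho\|\pi)}\lambda\Big\},
\qquad
\cJ(\gamma)=\int_\gamma^\infty\cM(u)\,\frac{du}u ,
\]
where the infimum is over probability measures on $\Theta$.

\begin{theorem}\label{thm_oracle}
Suppose that Assumption \ref{as_bounded} or \ref{as_count} holds. There is $C_0=C_0(b,\eta)$ such that, for every prior $\pi$, every $\gamma\ge1$ and $\lambda=n/(C_0\gamma)$,
\[
\E\,\E_{\theta\sim\hat\rho_\lambda}\cE(\theta)\le C\{\mathcal A_\lambda+\cJ(\gamma)\}.
\]
\end{theorem}

To bound $\cJ$ it suffices to exhibit competitors, and these may use full knowledge of $P$.

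\begin{prop}\label{prop_M}
Suppose that Assumption \ref{as_bounded} or \ref{as_count} holds, and let $\gamma\ge1$.

(a) We have $\cM(\gamma)\le C/\gamma$. Consequently $\cJ(\gamma)\le C/\gamma$ and
\[
\cJ(\gamma)\le\cM(\gamma)\log n+C/n .
\]

(b) Let $\theta_1,\dots,\theta_N$ be minimizers of $R$ such that $\min_j\Var(\ell_\theta-\ell_{\theta_j})\le K\cE(\theta)$ for all $\theta\in\Theta$. If $\gamma\ge K/4$, then $\cM(\gamma)\le C\sqrt{\log (N)/n}$.
\end{prop}

Part (a) recovers the usual slow-rate inequality. Bernstein's condition is the case $N=1$ of part (b). It gives $\cJ(\gamma)=0$, and Theorem \ref{thm_oracle} then becomes the fast-rate inequality \cite[Theorem 4.3]{Alq} used in \cite{Mai}, up to constants.

\subsection{The mean estimator}

The count risk is not convex, so averaging a posterior with several modes can give a poor predictor. The next result shows that, when $\lambda$ is of order $n$, the noise in the response keeps the posterior concentrated enough for averaging to be safe.

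\begin{theorem}\label{thm_mean}
Suppose that Assumption \ref{as_count} holds. For every prior $\pi$, every $\gamma\ge1$ and $\lambda=n/(C_0\gamma)$,
\[
\E R(\hat\theta)-R(\theta^*)\le C\gamma\{\mathcal A_\lambda+\cJ(\gamma)\}.
\]
\end{theorem}

\begin{cor}\label{cor_student}
Suppose that Assumption \ref{as_count} holds with $\Theta=\Theta_0$, that $\|\theta^*\|_0\le s$, and that $\Theta_0$ contains the $\ell_1$-ball of radius $2/n$ around $\theta^*$. With the prior \eqref{eq_prior}, $\gamma\ge1$ and $\lambda=n/(C_0\gamma)$,
\[
\E\,\E_{\theta\sim\hat\rho_\lambda}\cE(\theta)\le C\Big\{\frac{\gamma k_s}n+\cM(\gamma)\log n\Big\}.
\]
The expected excess risk of $\hat\theta$ is at most $C\gamma$ times the expression in braces.
\end{cor}

This procedure does not use $s$. Note that $\cM$ refers here to the class $\Theta_0$, and the distributions in $\cQ$ need not have sparse minimizers.

\begin{prop}\label{prop_counter}
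Let $X=(\epsilon,0,\dots,0)$ with $\epsilon$ uniform on $\{-1,1\}$, and let $Y$ be independent of $X$ and uniform on $\{3,5\}$. Let $\Theta=\{\|\theta\|_1\le2\}$. For any sequence of dimensions, any priors invariant under $\theta\mapsto-\theta$, and any $\lambda\le\sqrt n$,
\[
\liminf_{n\to\infty}\ \E R(\hat\theta)-R(\theta^*)>0 .
\]
\end{prop}

This example has a bounded Lipschitz loss and two $1$-sparse global minimizers. With $d=n+1$, say, it shows that the conclusion of \cite[Corollary 3.1]{Mai} does not follow from Assumptions 1--3 of that paper. In the same example, Proposition \ref{prop_M}(b) applies with $N=2$. Corollary \ref{cor_student} then gives the mean an excess risk $O(\log(nd)/n+\log n/\sqrt n)$ for a suitable $\lambda$ of order $n$.

\subsection{The logarithmic factor}

The quantity $\cL(1)$ is the minimax risk over all of $\cQ$. It dominates every $\cL(\delta)$ and every $\cM(\gamma)$.

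\begin{theorem}\label{thm_log}
For arbitrarily large $n$, there is a problem satisfying Assumption \ref{as_bounded} with $b=1$ and $\log|\Theta|\le k=n^{1/4}$ such that, for the uniform prior and every $\lambda\in[0,\infty]$,
\[
\E\,\E_{\theta\sim\hat\rho_\lambda}\cE(\theta)\ge c\,\frac{\log n}{\log\log n}\Big\{\frac kn+\cL(1)\Big\}.
\]
\end{theorem}

\section{Conclusion}\label{sc_concl}

Under either of our assumptions, the excess risk of exponential weights beyond the fast-rate term is bounded, up to a logarithm, by a local minimax risk. Bernstein's condition is a sufficient condition for the penalized version of that risk to vanish. For counts, the conclusion extends to the posterior mean at inverse temperature of order $n$.

Our bounds hold in expectation, and their constants diverge as $\eta\to0$. The comparison is with estimators taking values in $\Theta$; procedures that leave the class can be faster \cite{Aud}. We have not treated unbounded linear predictors or the cost of sampling from the posterior. The factor $\log\log n$ between Theorems \ref{thm_local} and \ref{thm_log} remains open, as does the need for the logarithm in Corollary \ref{cor_sparse}.

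\appendix
\section{Proofs}\label{sc_proofs}

Under Assumption \ref{as_count},
\begin{equation}\label{eq_affine}
D_\theta=(\mu_\theta^2-\mu_{\theta^*}^2)(X)-2Y(\mu_\theta-\mu_{\theta^*})(X),
\qquad \sup_\theta|D_\theta|\le C(1+Y).
\end{equation}
Under either assumption, therefore, $P\sup_\theta D_\theta^2\le C$. In particular $\cE(\theta)\le C$, and $\cR(\tilde\theta,Q)\le C$ for all $Q\in\cQ$.

For a $\Theta$-valued random variable $T$ jointly distributed with $S$, let $I(T)=I(T;S)$ be the mutual information, and put
\[
\Gamma(T)=\E\big[(P-P_n)D_\theta\big|_{\theta=T}\big],\qquad
V(T)=(1+\alpha)\Gamma(T)-\E\cE(T).
\]
Lemmas \ref{lem_info} and \ref{lem_amp} are in Section \ref{sc_lemmas}.

\subsection{The compression step}

\begin{prop}\label{prop_step}
Suppose that Assumption \ref{as_bounded} or \ref{as_count} holds and $I(T)<\infty$. Then
\begin{equation}\label{eq_terminal}
V(T)\le C\big\{\sqrt{I(T)/n}+I(T)/n\big\}.
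\end{equation}
Moreover, there are distributions $Q_t\in\cQ$ with
\begin{equation}\label{eq_radius}
\chi^2(Q_t)\le\frac7{3n}\,\cK(\mathbb P_{S|T=t}\|P^{\otimes n})
\end{equation}
such that, for every competitor $\tilde\theta$, there is a $\Theta$-valued variable $T'$ satisfying
\begin{align}
I(T')&\le(1-\eta/2)\,I(T),\label{eq_contract}\\
V(T)&\le V(T')+\E\,\cR(\tilde\theta,Q_T)+C\,I(T)/n .\label{eq_value}
\end{align}
\end{prop}

\begin{proof}
\emph{Step 1, the perturbed distributions.} Let
\[
\bar P_t=\frac1n\sum_{i=1}^n\mathbb P_{Z_i|T=t},\qquad \kappa_t=\cK(\bar P_t\|P).
\]
By Lemma \ref{lem_info}(i),
\begin{equation}\label{eq_kappa}
n\kappa_t\le\cK(\mathbb P_{S|T=t}\|P^{\otimes n}),\qquad n\,\E\kappa_T\le I(T).
\end{equation}
Apply Lemma \ref{lem_amp} to a jointly measurable version of $d\bar P_t/dP$, and call the resulting function $g_t$. That lemma and the Cauchy--Schwarz inequality give
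\begin{equation}\label{eq_shift}
\sup_\theta|(\bar P_t-P)D_\theta|\le C(\sqrt{\kappa_t}+\kappa_t).
\end{equation}
Define $dQ_t/dP=1+(1+\alpha)g_t$. Since $Pg_t=0$ and $|(1+\alpha)g_t|\le2\alpha\le\eta$, we have $Q_t\in\cQ$. As $\alpha\le1/40$,
\[
\chi^2(Q_t)\le2(1+\alpha)^3\kappa_t\le\tfrac73\kappa_t ,
\]
which proves \eqref{eq_radius}. The function $\phi(p)=p\log p-p+1$ has $\phi(1)=\phi'(1)=0$ and $\phi''(p)=1/p$. Hence
\begin{equation}\label{eq_KLQ}
\cK(Q_t\|P)\le\frac{\chi^2(Q_t)}{2(1-2\alpha)}
\le\frac{(1+\alpha)^3}{1-2\alpha}\,\kappa_t\le(1+\eta/2)\kappa_t .
\end{equation}
Put $H_t(\theta)=\cE(\theta)+(1+\alpha)(\bar P_t-P)D_\theta$. By Lemma \ref{lem_amp},
\begin{equation}\label{eq_approx}
\sup_\theta|H_t(\theta)-Q_tD_\theta|\le C\kappa_t .
\end{equation}

\emph{Step 2, running the competitor.} Given $(S,T)$, draw $S'\sim Q_T^{\otimes m}$ and let $T'=\tilde\theta(S')$. Then $S,T,S',T'$ form a Markov chain. By data processing, Lemma \ref{lem_info}(ii), \eqref{eq_KLQ} and \eqref{eq_kappa},
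\[
I(T')\le I(S';T)\le m\,\E\cK(Q_T\|P)\le(1-\eta)(1+\eta/2)I(T).
\]
This proves \eqref{eq_contract}.

\emph{Step 3, comparing the values.} The conditional law of $S$ given $(T,T')$ equals its law given $T$. The conditional mean of the measure $P_n$ given $(T,T')$ is therefore $\bar P_T$, and
\[
V(T)=-\E H_T(T),\qquad V(T')=-\E H_T(T').
\]
The first identity, \eqref{eq_shift}, \eqref{eq_kappa} and $\cE\ge0$ give \eqref{eq_terminal}. Subtracting the two identities and using \eqref{eq_approx},
\[
V(T)-V(T')\le\E\big[R_{Q_T}(T')-R_{Q_T}(T)\big]+C\,\E\kappa_T .
\]
Since $T\in\Theta$, we have $R_{Q_T}(T)\ge\inf_\Theta R_{Q_T}$, and \eqref{eq_value} follows.
\end{proof}

We iterate this step finitely many times below. Competitors are chosen as if the infima defining $\cL$ and $\cM$ were attained. Otherwise one adds a slack at each step and lets it tend to zero.

\subsection{Proofs for local near-optimality}

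\begin{proof}[\bf Proof of Theorem \ref{thm_local}]
Let $\tilde\theta$ attain $\cL(7k/n)$, and let $T$ be any $\Theta$-valued variable. Then $I(T)\le k$.

If $\mathbb P(T=t)\ge e^{-3k}$, the density of $\mathbb P_{S|T=t}$ with respect to $P^{\otimes n}$ is at most $e^{3k}$. By \eqref{eq_radius}, $\chi^2(Q_t)\le7k/n$ for such $t$. The remaining values of $t$ have total probability at most $e^{-2k}\le n^{-2}$. Hence
\[
\E\,\cR(\tilde\theta,Q_T)\le\cL(7k/n)+Cn^{-2}.
\]

Let $T_0$ attain the maximum in \eqref{eq_offset}, so that the left side of \eqref{eq_offset} is $V(T_0)$. Apply Proposition \ref{prop_step} repeatedly to obtain $T_1,\dots,T_J$, with $J=\lceil(2/\eta)\log(n/k)\rceil$. Then $I(T_j)\le(1-\eta/2)^jk$, and in particular $I(T_J)\le k^2/n$. By \eqref{eq_terminal}, $V(T_J)\le Ck/n$. Summing \eqref{eq_value} gives
\[
V(T_0)\le\frac{Ck}n+J\big\{\cL(7k/n)+Cn^{-2}\big\}+\frac{Ck}n\sum_{j\ge0}(1-\eta/2)^j\le C\Delta .
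\]

Now draw $T$ from $\hat\rho_\lambda$. Lemma \ref{lem_info}(iii), with the point mass at $\theta^*$ as comparison, gives $\int r_n\,d\hat\rho_\lambda\le r_n(\theta^*)+k/n$. This also holds for $\lambda=\infty$. Thus $\E\cE(T)\le\Gamma(T)+k/n$, and
\[
\alpha\,\E\cE(T)\le V(T)+(1+\alpha)k/n\le V(T_0)+(1+\alpha)k/n .
\]
This proves \eqref{eq_local}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_sparse}]
For each set of $s$ coordinates, take a maximal $1/n$-separated subset, in $\ell_1$, of the vectors of $\Theta_0$ supported there. By the volume bound, the union $\Theta'$ of these sets has at most $\binom ds(3C_1n)^s\le e^{k_s}$ points. Also $k_s\ge\log n$.

For $Q\in\cQ$, the risk $R_Q$ is $C$-Lipschitz on $\Theta_0$ for the $\ell_1$ norm. So $\min_{\Theta'}R\le\min_{\Theta_s}R+C/n$. Rounding a competitor to $\Theta'$ shows that the local minimax risk of $\Theta'$ exceeds that of $\Theta_s$ by at most $C/n$. Apply Theorem \ref{thm_local} to $\Theta'$ and use $\log(en/k_s)\le Ck_s$.
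\end{proof}

\subsection{Proofs for the oracle inequality}

\begin{proof}[\bf Proof of Theorem \ref{thm_oracle}]
\emph{Step 1, a bound for any $T$ with $I(T)<\infty$.} Put $T_0=T$ and $\gamma_j=\gamma(1+\eta/4)^{j+1}$. Obtain $T_{j+1}$ from $T_j$ by Proposition \ref{prop_step}, using a competitor that attains $\cM(\gamma_j)$. By \eqref{eq_radius} and \eqref{eq_value},
\[
V(T_j)\le V(T_{j+1})+\cM(\gamma_j)+C\gamma_j(1-\eta/2)^jI(T)/n .
\]
The last terms sum to at most $C\gamma I(T)/n$, because $(1+\eta/4)(1-\eta/2)\le1-\eta/4$. As $\cM$ is nonincreasing, $\sum_j\cM(\gamma_j)\le\cJ(\gamma)/\log(1+\eta/4)$. The bound \eqref{eq_terminal} on $V(T_J)$ tends to zero as $J\to\infty$. Therefore, for every sufficiently large $C_0=C_0(b,\eta)$,
\begin{equation}\label{eq_general}
(1+\alpha)\Gamma(T)\le\E\cE(T)+\frac{C_0\gamma}n I(T)+C\cJ(\gamma).
\end{equation}

\emph{Step 2, the Gibbs posterior.} Draw $T$ from $\hat\rho_\lambda$. By Lemma \ref{lem_info}(ii), $I(T)\le\E\cK(\hat\rho_\lambda\|\pi)$. Taking expectations in Lemma \ref{lem_info}(iii) gives
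\begin{equation}\label{eq_gibbs}
\E\cE(T)+I(T)/\lambda\le\Gamma(T)+\mathcal A_\lambda .
\end{equation}
The right side is finite, so $I(T)<\infty$. Since $1/\lambda=C_0\gamma/n$, inequalities \eqref{eq_general} and \eqref{eq_gibbs} yield
\begin{equation}\label{eq_gap}
\alpha\,\Gamma(T)\le\mathcal A_\lambda+C\cJ(\gamma).
\end{equation}
Substituting this into \eqref{eq_gibbs} proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop_M}]
Let $\theta'$ be a minimizer of $R$. By the Cauchy--Schwarz inequality, for $\theta\in\Theta$ and $Q\in\cQ$,
\begin{align*}
R_Q(\theta')-R_Q(\theta)
&\le-\cE(\theta)+\sqrt{\chi^2(Q)\Var(\ell_\theta-\ell_{\theta'})}\\
&\le\gamma\chi^2(Q)+\frac{\Var(\ell_\theta-\ell_{\theta'})}{4\gamma}-\cE(\theta).
\end{align*}
For (a), the constant competitor $\theta^*$ gives $\cM(\gamma)\le C/\gamma$. Integrating gives the first bound on $\cJ$, and splitting the integral at $n\gamma$ gives the second.

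For (b), the display gives $\min_jR_Q(\theta_j)-\inf_\Theta R_Q\le\gamma\chi^2(Q)$. Take ERM over $\{\theta_1,\dots,\theta_N\}$ as the competitor. By symmetrization, the sub-Gaussian maximal inequality and $Q\sup_\theta D_\theta^2\le C$, its expected risk exceeds $\min_jR_Q(\theta_j)$ by at most $C\sqrt{\log(N)/m}$.
\end{proof}

\subsection{Proofs for the mean estimator}

Identities relating the generalization gap of a Gibbs posterior to its fluctuations appear in \cite{Wat,Ami}. We use one to bound the posterior variance by the gap.

\begin{proof}[\bf Proof of Theorem \ref{thm_mean}]
For a distribution $\rho$ on $\Theta$, put $v(\rho)=\E_X\Var_{\theta\sim\rho}(\mu_\theta(X))$.

\emph{Step 1, the error in Jensen's inequality.} The second derivative of $u\mapsto\E[(Y-e^u)^2\mid X]$ is $4e^{2u}-2e^u\E[Y\mid X]\ge-C$. The logarithm is $e^b$-Lipschitz on $[e^{-b},e^b]$. Hence
\begin{equation}\label{eq_jensen}
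R(\hat\theta)\le\int R\,d\hat\rho_\lambda+Cv(\hat\rho_\lambda).
\end{equation}

\emph{Step 2, replacing one observation.} Put $\tau=\lambda/n\le1/C_0$, and define
\[
\rho^-(d\theta)\propto e^{-\tau\sum_{i\ge2}D_\theta(Z_i)}\pi(d\theta),\qquad
\rho_z(d\theta)\propto e^{-\tau D_\theta(z)}\rho^-(d\theta).
\]
Write $Z=(X,Y)$ for $Z_1$, so that $\hat\rho_\lambda=\rho_Z$. Let $Z'=(X',Y')$ be an independent observation, and put $F(\theta)=D_\theta(Z)-D_\theta(Z')$. Draw $T$ from $\hat\rho_\lambda$. By exchangeability,
\begin{align*}
\Gamma(T)&=\E\int D_\theta(Z)\,(\rho_{Z'}-\rho_Z)(d\theta)
=\frac12\E\int F\,d(\rho_{Z'}-\rho_Z)\\
&=\frac12\E\int_0^\tau\Var_{\rho^u}(F)\,du ,
\end{align*}
where $\rho^u\propto e^{uF}\rho_Z$. The last equality holds because $\rho^0=\rho_Z$ and $\rho^\tau=\rho_{Z'}$.

By Assumption \ref{as_count}, there is $y_0=y_0(b)$ such that $G=\{Y\le y_0\}$ satisfies $P(G\mid X)\ge1/2$ and $\Var(Y\mid X,G)\ge1/(2b)$. If $Y,Y'\le y_0$, then \eqref{eq_affine} gives $\rho^u\ge c\rho^-$, and so $\Var_{\rho^u}(F)\ge c\Var_{\rho^-}(F)$. With $\bar D=\int D_\theta\,\rho^-(d\theta)$, integration over $Z,Z'$ gives
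\[
\Gamma(T)\ge c\tau\,\E\int\Var_Z\big(D_\theta(Z)-\bar D(Z)\mid G\big)\,\rho^-(d\theta).
\]
Given $X$, the function $D_\theta-\bar D$ is affine in $Y$ with slope $-2(\mu_\theta-\bar\mu)(X)$, where $\bar\mu=\int\mu_\theta\,\rho^-(d\theta)$. By the law of total variance, the integrand is at least $c\,\E_X(\mu_\theta-\bar\mu)^2$. Thus $\Gamma(T)\ge c\tau\,\E v(\rho^-)$.

\emph{Step 3, conclusion.} By \eqref{eq_affine}, $\rho_Z\le e^{C\tau(1+Y)}\rho^-$, with $C$ depending only on $b$. Hence $v(\hat\rho_\lambda)\le e^{C\tau(1+Y)}v(\rho^-)$. The variable $Y$ is independent of $\rho^-$, and we may take $C_0$ so large that $C\tau\le1/b$. Therefore
\[
\E v(\hat\rho_\lambda)\le C\,\E v(\rho^-)\le C\gamma\,\Gamma(T).
\]
Combine this with \eqref{eq_gap}, \eqref{eq_jensen} and Theorem \ref{thm_oracle}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_student}]
We translate the prior as in \cite{DT}. Let $\xi$ have independent coordinates with density proportional to $(\varsigma^2+u^2)^{-2}$. They have variance $\varsigma^2$, so $\E\|\xi\|_1\le1/n$ and $\mathbb P(\|\xi\|_1\le2/n)\ge1/2$. Let $\rho$ be the law of $\theta^*+\xi$ conditioned on this event. Then $\int\cE\,d\rho\le C/n$, and
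\[
\frac{d\rho}{d\pi}(\theta^*+\xi)
\le2\prod_j\Big(\frac{\varsigma^2+(\theta_j^*+\xi_j)^2}{\varsigma^2+\xi_j^2}\Big)^2
\le2\prod_j\Big(1+\frac{|\theta_j^*|}\varsigma\Big)^4 .
\]
By concavity, $\cK(\rho\|\pi)\le\log2+4s\log(1+C_1nd/s)\le5k_s$. So $\mathcal A_\lambda\le C\gamma k_s/n$. Apply Theorems \ref{thm_oracle} and \ref{thm_mean} and Proposition \ref{prop_M}(a).
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop_counter}]
Write $u$ for the first coordinate of $\theta$. Then
\[
\ell_\theta=Y^2-2Y\cosh u-2Y\epsilon\sinh u+\cosh2u+\epsilon\sinh2u ,
\]
and $R(\theta)=8+2(\cosh u-2)^2$. The oscillation of $\lambda(r_n-R)$ on $\Theta$ is at most an absolute constant times the norm of $\sqrt n(P_n-P)(Y,Y\epsilon,\epsilon)$. By the central limit theorem, for large $n$ this oscillation is at most $1/4$ with probability bounded away from zero.

On that event, the density of $\hat\rho_\lambda$ with respect to the symmetric distribution proportional to $e^{-\lambda R}\pi$ lies in $[e^{-1/4},e^{1/4}]$. The first coordinate of $\hat\theta$ then has absolute value at most $2(e^{1/4}-1)<1$. Hence $\cE(\hat\theta)\ge2(2-\cosh1)^2>0$ on the event.
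\end{proof}

\subsection{Proof for the logarithmic factor}

\begin{proof}[\bf Proof of Theorem \ref{thm_log}]
\emph{Step 1, the problem.} Let $J$ be a large integer. Put $d_j=J^{6(j+1)}$ for $0\le j\le J$, $k=d_J$ and $n=k^4$. Then $J\asymp\log n/\log\log n$ and $d_0\ge\log n$.

A \emph{node of depth $l$}, $0\le l\le J$, is a sequence $(v_1,\dots,v_l)$ with $v_j\in\{-1,1\}^{d_j}$. There are at most $e^{d_l}$ of them. An observation $z$ consists of one block $z_u\in\{-1,1\}^{d_j}$ for each node $u$ of depth $j-1$, $1\le j\le J$. Under $P$, all coordinates are independent and uniform.

The set $\Theta$ consists of all nodes and one further element $o$, so $|\Theta|\le e^k$ for large $J$. Define the gains
\[
f_{(v_1,\dots,v_l)}(z)=\sum_{j=1}^l\frac{\langle v_j,z_{(v_1,\dots,v_{j-1})}\rangle}{d_j},
\qquad f_o=\frac J{4\sqrt n},
\]
and the loss $\ell_\theta=-f_\theta/J\in[-1,1]$. Under $P$, the element $o$ is optimal and every node has excess risk $1/(4\sqrt n)$.

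\emph{Step 2, exponential weights.} Let $\bar z$ be the sample mean. Start from the empty sequence, and at each node $u$ append $\operatorname{sign}(\bar z_u)$, with $\operatorname{sign}(0)=1$. Each block visited is independent of the preceding ones. The empirical gain of the final node is thus a sum of $J$ independent terms $\|\bar z_u\|_1/d_j$. Each term has mean at least $1/\sqrt{3n}$, by Khintchine's inequality, and variance at most $1/(nd_j)$.

By Chebyshev's inequality, the sum exceeds $f_o$ with probability at least $1/2$. On that event $\hat\rho_\lambda(o)\le1/2$, whatever $\lambda$ is. Hence
\begin{equation}\label{eq_lowerG}
\E\,\E_{\theta\sim\hat\rho_\lambda}\cE(\theta)\ge\frac1{16\sqrt n}.
\end{equation}

\emph{Step 3, locating the blocks that carry signal.} Let $Q\in\cQ$ and $h=\E_Qz$. Bessel's inequality gives $\|h\|^2\le\chi^2(Q)\le1$. Since $dQ/dP\le3/2$, all unit linear forms of $z-h$ are sub-Gaussian under $Q$ with an absolute constant.

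Split the $m$ observations into three parts of size at least $n/10$, and let $y,y'$ be the means of the first two. Fix a node $u$ of depth $j-1$, and put $x=3d_{j-1}\le d_j$. We have
\[
\langle y_u,y_u'\rangle-\|h_u\|^2=\langle h_u,y_u-h_u\rangle+\langle y_u,y_u'-h_u\rangle .
\]
Use the sub-Gaussian tail bound on a net of the unit sphere to control $\|y_u-h_u\|$, and use it conditionally on $y$ for the last inner product. With probability at least $1-Ce^{-x}$,
\begin{align}
\|y_u-h_u\|&\le C\sqrt{d_j/n},\label{eq_norm}\\
\big|\langle y_u,y_u'\rangle-\|h_u\|^2\big|
&\le C\sqrt{x/n}\,\big(\|h_u\|+\sqrt{d_j/n}\big)
\le\frac{\|h_u\|^2+\tau_j}4,\label{eq_energy}
\end{align}
where $\tau_j=d_j/(J^2n)$. The last inequality holds for large $J$ because $x/n\le\sqrt{xd_j}/n=\sqrt3\,\tau_j/J$. By a union bound, these inequalities hold for all blocks outside an event of probability $CJe^{-2d_0}\le1/n$. We work outside that event.

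Call $u$ \emph{heavy} if $\|h_u\|^2\ge\tau_j$, and \emph{select} $u$ if $\langle y_u,y_u'\rangle\ge\tau_j/2$. By \eqref{eq_energy}, every heavy node is selected, and every selected node has $\|h_u\|^2\ge\tau_j/5\ge1/n$. Since $\|h\|\le1$, at most $n$ nodes are selected.

\emph{Step 4, the competitor.} Form a list consisting of $o$, the empty sequence, and $(u,\operatorname{sign}y_u)$ for each selected $u$. Output the member with the largest mean gain on the third part of the sample.

Consider any node $\theta$. Each proper prefix $u$ that is not heavy contributes at most $\|h_u\|/\sqrt{d_j}\le1/(J\sqrt n)$ to $Qf_\theta$. If no proper prefix is heavy, then $Qf_\theta\le1/\sqrt n$, while the empty sequence has gain zero.

Otherwise, let $u$ be the deepest heavy proper prefix, and compare $\theta$ with $(u,\operatorname{sign}y_u)$. The terms before the block $u$ agree. The terms of $\theta$ after it sum to at most $1/\sqrt n$. The difference at the block $u$ is at most $2\|y_u-h_u\|_1/d_j\le C/\sqrt n$, by \eqref{eq_norm}. The list therefore contains an element whose expected gain is within $C/\sqrt n$ of $\max_\Theta Qf_\theta$.

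Each $f_\theta$ is constant, or is linear in $z$ with squared coefficient norm at most $\sum_{j\ge1}1/d_j\le1/d_0$. The final choice among at most $n+2$ elements thus costs at most $C\sqrt{\log n/(nd_0)}\le C/\sqrt n$ in expected gain. The exceptional event costs at most $2J/n$. Dividing by $J$, we obtain $\cL(1)\le C/(J\sqrt n)$. Also $k/n\le1/(J\sqrt n)$. Comparison with \eqref{eq_lowerG} proves the theorem.
\end{proof}

\subsection{Lemmas}\label{sc_lemmas}

The first lemma collects standard facts; see \cite[Chapter 4]{BLM} and \cite{Cat,Alq}.

\begin{lemma}\label{lem_info}
(i) If $\nu$ has marginals $\nu_1,\dots,\nu_n$, then
\[
n\,\cK\Big(\frac1n\sum_i\nu_i\,\Big\|\,P\Big)\le\sum_i\cK(\nu_i\|P)\le\cK(\nu\|P^{\otimes n}).
\]
(ii) For random variables $U,W$ and any fixed distribution $\nu$, we have $I(U;W)\le\E\cK(\mathbb P_{U|W}\|\nu)$, with equality when $\nu$ is the law of $U$.

(iii) For $0<\lambda<\infty$, $\hat\rho_\lambda$ minimizes $\rho\mapsto\int r_n\,d\rho+\cK(\rho\|\pi)/\lambda$.
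\end{lemma}

The second lemma replaces an arbitrary change of measure by a uniformly small one that has nearly the same effect on all excess losses.

\begin{lemma}\label{lem_amp}
Suppose that Assumption \ref{as_bounded} or \ref{as_count} holds. Let $p$ be a probability density with respect to $P$, with $\kappa=P[p\log p]<\infty$. There is a function $g$, constructed measurably from $p$, such that
\[
Pg=0,\qquad |g|\le\alpha,\qquad Pg^2\le2(1+\alpha)\kappa,\qquad
\sup_\theta\big|P[(p-1-g)D_\theta]\big|\le C\kappa .
\]
\end{lemma}

\begin{proof}
We have $\kappa=P\phi(p)$, where $\phi(p)=p\log p-p+1\ge0$. It suffices to find $g_0$ with $|g_0|\le\alpha/2$, $Pg_0^2\le2(1+\alpha)\kappa$, and
\begin{equation}\label{eq_g0}
\big|P[(p-1-g_0)F]\big|\le C\kappa\qquad\text{for }F=1\text{ and for every }F=D_\theta .
\end{equation}
Indeed, $F=1$ gives $|Pg_0|\le C\kappa$, and then $g=g_0-Pg_0$ has all the stated properties.

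\emph{Under Assumption \ref{as_bounded}.} Take $g_0=(p-1)\mathbf 1\{|p-1|\le\alpha/2\}$. The inequality $\phi(p)\ge(p-1)^2/(2\max(1,p))$ gives $g_0^2\le2(1+\alpha)\phi(p)$ and $|p-1-g_0|\le6\phi(p)/\alpha$. Since $|D_\theta|\le2b$, \eqref{eq_g0} follows.

\emph{Under Assumption \ref{as_count}.} Write $\E_x$ for expectation under $P$ given $X=x$, and put
\[
U=\frac{Y-\E_xY}{\sqrt{\Var(Y\mid X=x)}},\qquad \kappa_x=\E_x\phi(p).
\]
There is $t_0=t_0(b)>0$ with $\E_xe^{2t_0|U|}\le C$. Young's inequality reads $(p-1)w\le\phi(p)+e^w-1-w$ for real $w$. In particular, $pU$ is integrable. Let
\[
a_0=\E_x(p-1),\qquad a_1=\E_x[(p-1)U],\qquad r=(a_0^2+a_1^2)^{1/2}.
\]
If $r>0$, the variable $f=(a_0+a_1U)/r$ satisfies $\E_xf^2=1$, $|f|\le1+|U|$ and $\E_x[(p-1)f]=r$. Taking $w=tf$ gives
\begin{equation}\label{eq_young}
r\le\frac{\kappa_x}t+\frac t2+Ct^2,\qquad 0<t\le t_0 .
\end{equation}

Let $W$ be $U$ clipped to $[-u_0,u_0]$, and put $\tilde U=(W-\E_xW)/\E_x[WU]$. As $u_0\to\infty$, $\E_x(W-U)^2\to0$ uniformly in $x$. We can therefore fix $u_0=u_0(b,\eta)$ such that
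\[
\E_x\tilde U=0,\qquad \E_x[\tilde UU]=1,\qquad \E_x\tilde U^2\le1+\alpha/3,\qquad |\tilde U|\le4u_0 .
\]
Next fix $\kappa_0=\kappa_0(b,\eta)>0$ small enough. When $\kappa_x\le\kappa_0$, the choice $t=\sqrt{2\kappa_x}$ in \eqref{eq_young} gives
\[
r^2\le2(1+\alpha/3)\kappa_x,\qquad (1+4u_0)\,r\le\alpha/2 .
\]
These bounds are trivial if $\kappa_x=0$, since then $r=0$. When $\kappa_x>\kappa_0$, the choice $t=t_0$ gives $r\le C\kappa_x$. Define
\[
g_0=(a_0+a_1\tilde U)\,\mathbf 1\{\kappa_x\le\kappa_0\}.
\]
Then $|g_0|\le\alpha/2$ and $\E_xg_0^2\le2(1+\alpha/3)^2\kappa_x\le2(1+\alpha)\kappa_x$.

By \eqref{eq_affine}, each $F$ in \eqref{eq_g0} has the form $F_0(x)+F_1(x)U$ with $|F_0|,|F_1|\le C$. Hence
\[
\big|\E_x[(p-1-g_0)F]\big|=|a_0F_0+a_1F_1|\,\mathbf 1\{\kappa_x>\kappa_0\}\le C\kappa_x .
\]
Integrating over $x$ completes the proof.
\end{proof}

\end{document}
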